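\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[title]{appendix}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\EQ}{\mathbf{E}^{\mathbb{Q}}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\bbeta}{\pmb{\beta}}

\begin{document}

\title{A Short Proof of the Closed-Form Equilibrium\\ for Smooth Ambiguity Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guan, Liang and Xia found a closed-form equilibrium portfolio for an investor who learns an unknown drift under a Gaussian prior and has a smooth ambiguity preference of exponential-power type. This paper gives a short proof of their theorem, with the same admissible strategies and the same notion of equilibrium. The candidate strategy is generated by one scalar function, which is given by one formula for all the ambiguity attitudes covered. The equilibrium property follows from two applications of Jensen's inequality and one of Fatou's lemma. The proof works whenever the ambiguity parameter exceeds the threshold $\alpha^*<0$ above which the closed form is defined. Hence a second lower bound in the original statement can be dropped.
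\end{abstract}

\section{Introduction}

In the portfolio selection model of \citet{Merton71}, the investor knows the expected return of the stock. When she does not, she has to estimate it from prices while she trades. For expected utility this problem is well understood; see, among others, \citet{Lakner95}, \citet{KZ01} and \citet{BGP19}.

This paper concerns the same problem under the smooth ambiguity preference of \citet{KMM05}. A terminal wealth $X_T$ is then ranked at time $t$ by
\begin{equation}\label{eq:kmm}
\E\left[\left.\phi\left(\E[U(X_T)\mid\F^S_t,Z]\right)\,\right|\,\F^S_t\right],
\end{equation}
where $Z$ is the unknown drift and $\F^S_t$ is the price history. A nonlinear $\phi$ makes these rankings inconsistent over time, so one looks for an equilibrium among the investor's successive selves, as in \citet{BKM17}. \citet{GLX}, henceforth GLX, obtain one for a prior $N(\beta_0,\sigma_0^2)$, an exponential $U$ and a power $\phi$ with exponent $\alpha$. Their Theorem~5.5 states that an explicit strategy, linear in the estimated excess return, is an equilibrium if
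\begin{equation}\label{eq:old}
\alpha>\max\left\{\alpha^*,\ 1-\frac{\sigma^2}{2\sigma_0^2T}\right\},
\end{equation}
where $\sigma$ is the volatility, $T$ is the horizon and $\alpha^*<0$ is a threshold recalled in Proposition~\ref{prop:ode}.\footnote{All numbering and all comparisons refer to the arXiv version of GLX dated February 2023.}

The original proof rests on a verification theorem of HJB type with four technical assumptions. These are checked in six steps, using several exponential moment estimates and separate arguments for concave and convex $\phi$. The coefficients solve a system of six ODEs, which is integrated case by case in $\alpha$. We prove the same result directly, with the following gains.
\begin{itemize}
\item \emph{The verification is elementary and has no cases.} Given the drift, a deviation of duration $h$ multiplies the expected utility by $\EQ[e^{-\xi_h}D_{t+h}]$. Here $\Q$ is the risk-neutral measure, $\xi_h$ is the rescaled gain from deviating, and $D$ is an explicit martingale. Since $\phi$ is increasing, lower bounds for this factor suffice, and Jensen's inequality supplies them. The only estimate required of the deviation is a second moment bound under $\Q$.

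\item \emph{One function replaces the six coefficients.} The equilibrium condition becomes a scalar equation for this function, and its solution is checked by one differentiation. The system of GLX appears only at the end, to confirm that the two solutions agree.

\item \emph{The conclusion holds for every $\alpha>\alpha^*$.} The second bound in \eqref{eq:old} is not needed.
\end{itemize}
No lemma of GLX is assumed. Their verification theorems for general priors and utilities are neither used nor reproved. Apart from the Gaussian posterior, we rely only on textbook stochastic calculus.

Several ingredients come from earlier work. The solution itself, the exponential-quadratic form of its value, the threshold $\alpha^*$ with the monotonicity argument that locates it, and the use of Novikov's condition on short intervals are all in GLX. Working with marginal utility under $\Q$ is the classical martingale method, applied to Bayesian investors by \citet{KZ01}. Treating a deviation as an additive change in terminal wealth, controlled by a first-order condition, is familiar from the theory of open-loop equilibria; see \citet{HJZ12} and \citet{Ham21}. For smooth ambiguity, \citet{BMS21} compare pre-commitment and time-consistent strategies, and \citet{BM24} solve a pre-commitment problem with learning by modifying the prior. The closest recent work is \citet{GGX26}, who characterize the affine open-loop equilibria for CRRA utilities and reduce their ODEs to a scalar Riccati equation. Their deviations add a constant to the portfolio weight and can be evaluated exactly, whereas the deviations here are arbitrary admissible feedback strategies.

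Section~\ref{sec:model} sets up the model. Section~\ref{sec:ver} introduces a family of linear strategies and a criterion for one of them to be an equilibrium. Section~\ref{sec:closed} solves the resulting equation and states the main result, Theorem~\ref{thm:main}. The proofs are in the appendices.

\section{Problem Formulation}\label{sec:model}

\subsection{Financial Market}

A bond with constant interest rate $r$ and a stock with price dynamics $\rd S_t/S_t=Z\rd t+\sigma\rd W_t$ are traded on $[0,T]$. Here $W$ is a Brownian motion, $Z\sim N(\beta_0,\sigma_0^2)$ is independent of $W$, and $\sigma,\sigma_0>0$. Only $S$ is observed. Let
\[
\tau(t)\triangleq t+\sigma^2/\sigma_0^2,\qquad \zeta(t)\triangleq\sigma^2/\tau(t).
\]
The posterior law of $Z$ at time $t$ is $N(\bbeta_t,\zeta(t))$, where $\tau(t)\,\rd\bbeta_t=(Z-\bbeta_t)\rd t+\sigma\rd W_t$; see \citet[Propositions 10--11]{BGP19}. Hence $B_t\triangleq\tau(t)(\bbeta_t-r)/\sigma$ satisfies
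\[
\rd B_t=\frac{Z-r}{\sigma}\rd t+\rd W_t,\qquad \frac{\rd S_t}{S_t}=r\rd t+\sigma\rd B_t.
\]
Throughout, a value $z$ of $Z$ and a value $\beta$ of $\bbeta_t$ are identified with
\[
\theta=\frac{z-r}{\sigma}\qquad\text{and}\qquad b=\frac{\tau(t)(\beta-r)}{\sigma}.
\]

Given $\bbeta_t=\beta$, we work on the space of paths $\{B_s\}_{s\in[t,T]}$ starting at $b$. Conditioning on $Z=z$ gives the law $\PP^\theta$ of a Brownian motion with drift $\theta$, whose expectation is written $\E^\theta$. Put $\Q\triangleq\PP^0$ and
\[
L^\theta(t,b)\triangleq\theta b-\tfrac12\tau(t)\theta^2.
\]
The Cameron--Martin density and the posterior law $\nu$ of $\theta$ at time $t$ are then
\begin{equation}\label{eq:L}
\frac{\rd\PP^\theta}{\rd\Q}=e^{L^\theta(T,B_T)-L^\theta(t,b)},\qquad \nu(\rd\theta)\propto e^{L^\theta(t,b)}\rd\theta.
\end{equation}

\subsection{Trading Strategies}

A strategy is a Borel function $\pi(t,x,\beta)$ giving the amount of money held in the stock. From the initial state $(t,x,\beta)$, it generates the wealth process
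\begin{equation}\label{eq:X}
\rd X^\pi_s=rX^\pi_s\rd s+\sigma\pi_s\rd B_s,\qquad X^\pi_t=x,\qquad \pi_s\triangleq\pi(s,X^\pi_s,\bbeta_s).
\end{equation}
A strong solution is adapted to $B$. The measures $\PP^\theta$ and their mixture under $\nu$ are all equivalent, so the same process solves \eqref{eq:X} under each of them. We rescale wealth by setting
\[
V^\pi_s\triangleq ke^{r(T-s)}X^\pi_s,\qquad u^\pi_s\triangleq k\sigma e^{r(T-s)}\pi_s,\qquad\text{so that}\quad \rd V^\pi_s=u^\pi_s\rd B_s,
\]
where $k>0$ is the coefficient of absolute risk aversion. The next definition is Definition~5.1 of GLX in this notation.

\begin{definition}[Admissible Strategy]\label{def:adm}
The set $\Pi$ of admissible strategies consists of those $\pi$ with the following properties.
\begin{description}
\item[(i)] Equation \eqref{eq:X} has a unique strong solution.
\item[(ii)] Given $(t,x,\beta)\in[0,T)\times\R^2$, $\epsilon>0$ and $\rho>2$, one can find $\delta>2$, $\tilde t\in(t,T)$ and $C>0$ such that
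\[
\E^\theta\big[e^{-\delta V^\pi_s}\big]\le Ce^{\epsilon z^2}\quad\text{and}\quad\E^\theta\big[|\pi_s|^\rho\big]\le Ce^{\epsilon z^2}\qquad\text{for all }s\in[t,\tilde t],\ z\in\R.
\]
\end{description}
\end{definition}

\subsection{Smooth Ambiguity Preference and Equilibrium Strategies}

Let $U(x)=-\frac1ke^{-kx}$. For $u<0$, let $\phi(u)=-\frac1\alpha(-u)^\alpha$ if $\alpha\ne0$ and $\phi(u)=-\log(-u)$ if $\alpha=0$; the value $\phi(-\infty)$ is understood as a limit. The inside expected utility and the objective \eqref{eq:kmm} are
\[
g^{z,\pi}(t,x,\beta)\triangleq\E^\theta[U(X^\pi_T)],\qquad
J(t,x,\beta,\pi)\triangleq\int_\R\phi\big(g^{z,\pi}(t,x,\beta)\big)\,\nu(\rd\theta).
\]

\begin{definition}[Equilibrium Strategy]\label{def:eq}
For $\pi^*,\pi\in\Pi$, let $\pi_{t,h}$ agree with $\pi$ on $[t,t+h)$ and with $\pi^*$ at all other times. The strategy $\pi^*$ is an equilibrium if
\begin{equation}\label{eq:eq}
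\limsup_{h\to0^+}\frac{J(t,x,\beta,\pi_{t,h})-J(t,x,\beta,\pi^*)}{h}\le0
\end{equation}
for all $(t,x,\beta)\in[0,T)\times\R^2$ and all $\pi\in\Pi$ such that $\pi_{t,h}\in\Pi$ for small $h$. The function $g^{z,\pi^*}$ is then called the equilibrium value function for the inside expected utility.
\end{definition}

\section{Verification Theorem}\label{sec:ver}

\subsection{Ansatz}

Take any positive function $p\in C^2([0,T])$ with $p(T)=1$, and define
\begin{equation}\label{eq:cnq}
c(t)\triangleq\frac{p'(t)}{p(t)},\qquad n(t)\triangleq\int_t^Tc^2(s)\rd s,\qquad q(t)\triangleq\tau(T)-\int_t^Tp^2(s)\rd s,
\end{equation}
\[
F^\theta(t,b)\triangleq\tfrac12n(t)b^2+p(t)\theta b-\tfrac12q(t)\theta^2+\tfrac12\int_t^Tn(s)\rd s.
\]
The functions in \eqref{eq:cnq} are chosen so that
\begin{equation}\label{eq:square}
F^\theta_b-(c+n)b=p\theta-cb,\qquad F^\theta_t+\tfrac12F^\theta_{bb}=-\tfrac12(p\theta-cb)^2,\qquad F^\theta(T,\cdot)=L^\theta(T,\cdot).
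\end{equation}
The candidate strategy and the candidate value generated by $p$ are
\begin{align}
\pi^*(t,x,\beta)&\triangleq\frac{e^{-r(T-t)}}{k\sigma^2}\,\tau(t)\,[c(t)+n(t)]\,(\beta-r),\label{eq:pi}\\
g^z(t,x,\beta)&\triangleq-\frac1k\exp\left\{-ke^{r(T-t)}x+F^\theta(t,b)-L^\theta(t,b)\right\}.\label{eq:g}
\end{align}

Fix an initial state $(t,x,\beta)\in[0,T)\times\R^2$. Write $V^*=V^{\pi^*}$ and $u^*=u^{\pi^*}$, so that $u^*_s=[c(s)+n(s)]B_s$. Let $\lambda^\theta_s\triangleq p(s)\theta-c(s)B_s$. It\^o's formula and \eqref{eq:square} give
\begin{equation}\label{eq:D}
\begin{split}
D^\theta_s&\triangleq\exp\left\{F^\theta(s,B_s)-F^\theta(t,b)-(V^*_s-V^*_t)\right\}\\
&=\exp\left\{\int_t^s\lambda^\theta_v\rd B_v-\frac12\int_t^s(\lambda^\theta_v)^2\rd v\right\},\qquad s\in[t,T].
\end{split}
\end{equation}

\begin{lemma}\label{lem:ansatz}
For every $p$ as above, the following statements hold.
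\begin{description}
\item[(a)] The strategy $\pi^*$ is admissible.
\item[(b)] For each $\theta$, the process $D^\theta$ is a $\Q$-martingale and, as $h\to0^+$,
\[
\big\|D^\theta_{t+h}-1-\lambda^\theta_t(B_{t+h}-b)\big\|_{L^2(\Q)}=o(\sqrt h).
\]
\item[(c)] For each $\pi\in\Pi$,
\[
g^{z,\pi}(t,x,\beta)=g^z(t,x,\beta)\,\EQ\big[e^{-(V^\pi_T-V^*_T)}D^\theta_T\big].
\]
In particular, $g^{z,\pi^*}=g^z$.
\end{description}
\end{lemma}
\begin{proof} See Appendix~\ref{app:ansatz}. \end{proof}

\subsection{Equilibrium Condition}

So far the ambiguity attitude has played no role. It enters through the choice of $p$.

\begin{theorem}[Verification Theorem]\label{thm:ver}
Let $\alpha\in\R$, let $p\in C^2([0,T])$ be positive with $p(T)=1$, and put $\Gamma\triangleq\alpha q+(1-\alpha)\tau$. Suppose that
\begin{equation}\label{eq:cond}
\Gamma>0\qquad\text{and}\qquad\Gamma p'=p^2(\alpha p+1-\alpha)\qquad\text{on }[0,T].
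\end{equation}
Then \eqref{eq:pi} is an equilibrium strategy, and \eqref{eq:g} is its value function for the inside expected utility.
\end{theorem}
\begin{proof} See Appendix~\ref{app:ver}. \end{proof}

\begin{remark}
Condition \eqref{eq:cond} has a simple meaning. By \eqref{eq:D}, $\lambda^\theta_t$ is the Sharpe ratio of the stock in model $\theta$ once the paths are weighted by the marginal utility $U'(X^{\pi^*}_T)$. Weight the models in turn by $\phi'(g^z)g^z_x$, which is proportional to $(-g^z)^\alpha$. The inequality in \eqref{eq:cond} makes these weights integrable under the posterior. The equation makes the weighted average of $\lambda^\theta_t$ vanish, so that a small additional position brings no gain.
\end{remark}

\section{Closed-Form Solution}\label{sec:closed}

\subsection{Closed-Form Solution of Equation \eqref{eq:cond}}

On the interval $I_\alpha\triangleq\{v\ge0:1+(1-\alpha)v>0\}$, define
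\[
\omega_\alpha(v)\triangleq\exp\left\{-v+\int_0^v\frac{\alpha\,\rd s}{1+(1-\alpha)s}\right\}.
\]
Thus $\omega_\alpha(v)=e^{-v}(1+(1-\alpha)v)^{\alpha/(1-\alpha)}$ for $\alpha\ne1$, and $\omega_1\equiv1$.

\begin{proposition}\label{prop:ode}
Exactly one $\alpha^*<0$ satisfies $\tau(T)\int_0^\infty\omega_{\alpha^*}(v)\rd v=T$. The relation
\begin{equation}\label{eq:w}
\tau(T)\int_0^{w(t)}\omega_\alpha(v)\rd v=T-t
\end{equation}
defines a function $w:[0,T]\to I_\alpha$ if and only if $\alpha>\alpha^*$. In that case $p\triangleq1/(1+w)$ is smooth and positive, $p(T)=1$, and \eqref{eq:cond} holds.
\end{proposition}
\begin{proof} See Appendix~\ref{app:ode}. \end{proof}

The equation for $\alpha^*$ is the one in Proposition~5.4 of GLX.

\subsection{Equilibrium Solution}

Theorem~\ref{thm:ver} and Proposition~\ref{prop:ode} already yield an equilibrium in closed form. To state it in the terms of GLX as well, recall that they set
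\[
a_1=\frac{(1+\zeta m_2)(\zeta^{-1}+\alpha m_2)}{\zeta^{-1}-\alpha m_3},\qquad a_2=\frac{\alpha(1+\zeta m_2)}{\zeta^{-1}-\alpha m_3},
\]
where $m_1,\dots,m_6$ vanish at $T$ and solve
\begin{equation}\label{eq:m}
\begin{aligned}
\sigma^2m_1'&=2\zeta m_1-a_1^2, & \sigma^2m_4'&=\zeta m_4-a_1a_2m_5-r\zeta m_1,\\
\sigma^2m_2'&=(1+\zeta m_2)a_1+\zeta m_2,\quad & \sigma^2m_5'&=(1+\zeta m_2)(a_2m_5-r),\\
\sigma^2m_3'&=-2\zeta m_2-\zeta^2m_2^2, & \sigma^2m_6'&=\tfrac12(r^2-a_2^2m_5^2-\zeta^2m_1)-r\zeta m_4.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, let $\alpha>\alpha^*$ and let $p$ be as in Proposition~\ref{prop:ode}.
\begin{description}
\item[(a)] The strategy $\pi^*$ in \eqref{eq:pi} is an equilibrium, and $g^z$ in \eqref{eq:g} is its value function for the inside expected utility.
\item[(b)] System \eqref{eq:m} has a unique solution on $[0,T]$ that vanishes at $T$, and
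\begin{align*}
\pi^*(t,x,\beta)&=\frac{e^{-r(T-t)}}{k\sigma^2}(a_1+\zeta m_1)(\beta-r),\\
g^z(t,x,\beta)&=-\frac1k\exp\left\{-ke^{r(T-t)}x+\tfrac12m_1\beta^2+m_2\beta z+\tfrac12m_3z^2+m_4\beta+m_5z+m_6\right\},
\end{align*}
with all coefficients evaluated at $t$.
\end{description}
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

\begin{remark}
For $\alpha$ satisfying \eqref{eq:old}, this is Theorem~5.5 of GLX. The wider range matters for their calibration $\sigma=0.192$, $\sigma_0=0.121$, $T=2$. There the right-hand side of \eqref{eq:old} is about $0.37$, which excludes the value $\alpha=-0.3$ considered in their numerical section. On the other hand, Jensen's inequality gives
\[
\int_0^\infty\omega_{-1}(v)\rd v=\int_0^\infty e^{-v}(1+2v)^{-1/2}\rd v\ge3^{-1/2}>0.45>T/\tau(T).
\]
Hence $\alpha^*<-1$, and Theorem~\ref{thm:main} covers that value.
\end{remark}

\begin{appendices}

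\section{Proof of Lemma \ref{lem:ansatz}}\label{app:ansatz}

For $0<h\le T-t$, let $M_h\triangleq\max_{s\in[t,t+h]}|B_s-b|$. The reflection principle gives $\Q(M_h>a)\le2e^{-a^2/(2h)}$, so
\begin{equation}\label{eq:max}
\EQ\big[e^{KM_h^2}\big]<\infty\qquad\text{whenever }2Kh<1.
\end{equation}
Put $A\triangleq c+n\in C^1([0,T])$. Integration by parts yields
\[
V^*_s-V^*_t=\int_t^sA(v)B_v\rd B_v=\frac12\left[A(s)B_s^2-A(t)b^2\right]-\frac12\int_t^s\left[A'(v)B_v^2+A(v)\right]\rd v.
\]
Therefore
\begin{equation}\label{eq:path}
|V^*_s|\le K(1+M_h^2),\qquad s\in[t,t+h].
\end{equation}
Here and below, the constants $K$ and $K_\theta$ may change from line to line. Neither depends on $s$ or $h$, and $K$ does not depend on $\theta$.

\paragraph{(a)} Since $\pi^*$ does not depend on wealth, \eqref{eq:X} has a unique strong solution. Fix $\epsilon>0$ and $\rho>2$, and take $\delta=3$. By \eqref{eq:path}, both $e^{-3V^*_s}$ and $|\pi^*_s|^\rho$ are at most $Ke^{KM_h^2}$ on $[t,t+h]$. Moreover,
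\[
\E^\theta\big[e^{KM_h^2}\big]\le\EQ\big[e^{K(M_h+|\theta|h)^2}\big]\le e^{2Kh^2\theta^2}\,\EQ\big[e^{2KM_h^2}\big].
\]
Choose $h<T-t$ with $4Kh<1$ and $4Kh^2\le\epsilon\sigma^2$. By \eqref{eq:max} and $\theta^2\le2(z^2+r^2)/\sigma^2$, the right-hand side is at most $Ce^{\epsilon z^2}$. Thus Definition~\ref{def:adm}(ii) holds with $\tilde t=t+h$.

\paragraph{(b)} A stochastic exponential is a martingale if Novikov's condition holds on each interval of a finite partition \citep[Corollary 3.5.14]{KS91}. We have $(\lambda^\theta_s)^2\le K_\theta(1+M_{T-t}^2)$ on $[t,T]$. So \eqref{eq:max} gives $\EQ\exp\{\frac12\int_I(\lambda^\theta_s)^2\rd s\}<\infty$ for every interval $I\subset[t,T]$ of length less than $1/(K_\theta(T-t))$. Hence $D^\theta$ is a martingale.

The first line of \eqref{eq:D} and \eqref{eq:path} give $|D^\theta_s\lambda^\theta_s|^2\le K_\theta e^{K_\theta M_h^2}$ on $[t,t+h]$, and this bound is integrable for small $h$. By dominated convergence, $D^\theta_s\lambda^\theta_s\to\lambda^\theta_t$ in $L^2(\Q)$ as $s\downarrow t$. Since
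\[
D^\theta_{t+h}-1-\lambda^\theta_t(B_{t+h}-b)=\int_t^{t+h}(D^\theta_s\lambda^\theta_s-\lambda^\theta_t)\rd B_s,
\]
the expansion follows from It\^o's isometry.

\paragraph{(c)} Use \eqref{eq:L}, then $L^\theta(T,\cdot)=F^\theta(T,\cdot)$ and the definition of $D^\theta_T$:
\[
U(X^\pi_T)\frac{\rd\PP^\theta}{\rd\Q}=-\frac1ke^{-V^\pi_T+F^\theta(T,B_T)-L^\theta(t,b)}=g^z(t,x,\beta)\,e^{-(V^\pi_T-V^*_T)}D^\theta_T.
\]
Now take $\Q$-expectations. For $\pi=\pi^*$, use $\EQ[D^\theta_T]=1$. \qed

\section{Proof of Theorem \ref{thm:ver}}\label{app:ver}

By Lemma~\ref{lem:ansatz}, only \eqref{eq:eq} remains to be shown. Fix $(t,x,\beta)$ and $\pi$ as in Definition~\ref{def:eq}, and omit the argument $(t,x,\beta)$. Constants $C$ depend on neither $h$ nor $\theta$.

\paragraph{Step 1.} We show that $\lambda^\theta_t$ has mean zero under $\mu(\rd\theta)\triangleq(-g^z)^\alpha\nu(\rd\theta)$. By \eqref{eq:L} and \eqref{eq:g},
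\[
\mu(\rd\theta)\propto e^{\alpha F^\theta(t,b)+(1-\alpha)L^\theta(t,b)}\rd\theta
\propto\exp\left\{(\alpha p(t)+1-\alpha)b\theta-\tfrac12\Gamma(t)\theta^2\right\}\rd\theta.
\]
By \eqref{eq:cond}, $\mu$ is a finite multiple of the Gaussian law with variance $1/\Gamma(t)$ and mean $(\alpha p(t)+1-\alpha)b/\Gamma(t)=c(t)b/p(t)$. Therefore
\begin{equation}\label{eq:foc}
\int_\R\lambda^\theta_t\,\mu(\rd\theta)=0.
\end{equation}
Also $J(\pi^*)$ is finite: it equals $-\mu(\R)/\alpha$ if $\alpha\ne0$, and the $\nu$-integral of a quadratic polynomial if $\alpha=0$.

\paragraph{Step 2.} We compute the effect of the deviation. Because $\pi^*$ does not depend on wealth, $\pi_{t,h}$ and $\pi^*$ hold the same amounts from time $t+h$ on. Thus
\[
\xi_h\triangleq V^{\pi_{t,h}}_T-V^*_T=\int_t^{t+h}(u^\pi_s-u^*_s)\rd B_s.
\]
Definition~\ref{def:adm}(ii) with $z=r$ shows that the integrand is bounded in $L^2(\Q)$ for $s$ near $t$. Hence, for small $h$,
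\begin{equation}\label{eq:xi}
\EQ[\xi_h]=0,\qquad\EQ[\xi_h^2]\le Ch.
\end{equation}
By Lemma~\ref{lem:ansatz}(c) and the martingale property of $D^\theta$,
\[
g^{z,\pi_{t,h}}=g^ze^{y_h(\theta)},\qquad\text{where}\quad y_h(\theta)\triangleq\log\EQ\big[e^{-\xi_h}D^\theta_{t+h}\big]\in(-\infty,\infty].
\]
In terms of the increasing function $\chi(y)\triangleq\int_0^ye^{\alpha v}\rd v$, this gives, for every $\alpha$,
\begin{equation}\label{eq:diff}
\phi(g^{z,\pi_{t,h}})-\phi(g^z)=-(-g^z)^\alpha\chi(y_h(\theta)).
\end{equation}

\paragraph{Step 3.} We bound $y_h$ from below in two ways. Jensen's inequality under $\Q$, together with \eqref{eq:D} and \eqref{eq:xi}, gives a bound valid for all $\theta$ at once:
\begin{equation}\label{eq:J1}
y_h(\theta)\ge\EQ\big[-\xi_h+\log D^\theta_{t+h}\big]=-\frac12\int_t^{t+h}\EQ\big[(\lambda^\theta_s)^2\big]\rd s\ge-Ch(1+\theta^2).
\end{equation}
Next let $\kappa_h\triangleq h^{-1}\EQ[\xi_h(B_{t+h}-b)]$. This number does not depend on $\theta$, and $|\kappa_h|\le C$ by \eqref{eq:xi}. For fixed $\theta$ and small $h$, both $\xi_h$ and $D^\theta_{t+h}$ lie in $L^2(\Q)$. Jensen's inequality under the probability $D^\theta_{t+h}\rd\Q$ then gives
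\begin{equation}\label{eq:J2}
y_h(\theta)\ge-\EQ\big[\xi_hD^\theta_{t+h}\big]=-h\kappa_h\lambda^\theta_t+o(h),
\end{equation}
where the equality follows from Lemma~\ref{lem:ansatz}(b), \eqref{eq:xi} and the Cauchy--Schwarz inequality.

\paragraph{Step 4.} We integrate over $\theta$. Put
\[
H_h(\theta)\triangleq h^{-1}\chi(y_h(\theta))+\kappa_h\lambda^\theta_t.
\]
Since $\chi$ is increasing and $\chi(y)=y+O(y^2)$ near $0$, \eqref{eq:J2} implies that $\liminf_{h\to0^+}H_h(\theta)\ge0$ for each $\theta$. Since $\chi(-a)\ge-ae^{|\alpha|a}$ for $a\ge0$, \eqref{eq:J1} implies that, for all small $h$,
\[
H_h(\theta)\ge-C(1+\theta^2)e^{\Gamma(t)\theta^2/4},\qquad\theta\in\R.
\]
This lower bound is $\mu$-integrable by Step~1. In particular, $J(\pi_{t,h})$ is well defined in $[-\infty,\infty)$. Finally, \eqref{eq:diff}, \eqref{eq:foc} and Fatou's lemma yield
\[
\limsup_{h\to0^+}\frac{J(\pi_{t,h})-J(\pi^*)}{h}=-\liminf_{h\to0^+}\int_\R H_h(\theta)\,\mu(\rd\theta)\le0.
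\]
This is \eqref{eq:eq}. \qed

\section{Proof of Proposition \ref{prop:ode}}\label{app:ode}

Let $T_\alpha\triangleq\tau(T)\int_{I_\alpha}\omega_\alpha(v)\rd v$. Since $\omega_\alpha$ is smooth and positive, \eqref{eq:w} is solvable for all $t\in[0,T]$ exactly when $T_\alpha>T$, and $w$ is then smooth with $w(T)=0$.

If $\alpha>1$, then $T_\alpha=\infty$ because $\alpha/(1-\alpha)<-1$. For $\alpha\le1$ and $s>0$, the ratio $\alpha/(1+(1-\alpha)s)$ is strictly increasing in $\alpha$ and tends to $-1/s$ as $\alpha\to-\infty$. So for $v>0$, $\omega_\alpha(v)$ is strictly increasing in $\alpha\le1$ and tends to $0$ as $\alpha\to-\infty$. As $\omega_0(v)=e^{-v}$, dominated convergence shows that on $(-\infty,0]$ the function $T_\alpha$ increases strictly and continuously from $0$ to $\tau(T)>T$. On $[0,1]$ it is at least $\tau(T)$. Hence $\alpha^*$ exists and is unique, and $T_\alpha>T$ if and only if $\alpha>\alpha^*$.

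Now let $\alpha>\alpha^*$ and $\ell\triangleq\alpha p+1-\alpha=p\,[1+(1-\alpha)w]>0$. The definitions of $w$, $p$ and $\omega_\alpha$ give
\[
\tau(T)\omega_\alpha(w)w'=-1,\qquad p'=-p^2w',\qquad
\frac{\omega_\alpha'(w)}{\omega_\alpha(w)}=-1+\frac{\alpha p}{\ell}=-\frac{1-\alpha}{\ell}.
\]
Consequently,
\[
\big[\tau(T)\omega_\alpha(w)\ell\big]'=\tau(T)\omega_\alpha(w)w'\,\big[-(1-\alpha)-\alpha p^2\big]=1-\alpha+\alpha p^2=\Gamma'.
\]
Both $\tau(T)\omega_\alpha(w)\ell$ and $\Gamma$ equal $\tau(T)$ at $T$, so they coincide. Thus $\Gamma>0$ and $\Gamma p'=p^2\ell$, which is \eqref{eq:cond}. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Part (a) is Theorem~\ref{thm:ver} combined with Proposition~\ref{prop:ode}.

Part (b) is a change of notation. Expanding $F^\theta(t,b)-L^\theta(t,b)$ in $\beta$ and $z$ puts $g^z$ in the stated form, with
\begin{gather*}
\sigma^2m_1=\tau^2n,\qquad\sigma^2m_2=\tau(p-1),\qquad\sigma^2m_3=\tau-q,\\
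m_4=-r(m_1+m_2),\qquad m_5=-r(m_2+m_3),\qquad m_6=\frac{r^2}2(m_1+2m_2+m_3)+\frac12\int_t^Tn(s)\rd s.
\end{gather*}
These functions vanish at $T$ and satisfy $\zeta m_1=\tau n$, $1+\zeta m_2=p$ and $\zeta^{-1}-\alpha m_3=\Gamma/\sigma^2>0$. By \eqref{eq:cond},
\[
a_1=\tau p(\alpha p+1-\alpha)/\Gamma=\tau c,
\]
so \eqref{eq:pi} is the stated formula for $\pi^*$. Differentiation gives
\[
\sigma^2m_1'=2\tau n-a_1^2,\qquad\sigma^2m_2'=pa_1+p-1,\qquad\sigma^2m_3'=1-p^2,
\]
which are the equations for $m_1,m_2,m_3$ in \eqref{eq:m}. The definitions of $a_1$ and $a_2$ give $a_1-p=a_2(m_2+m_3)$, and hence $a_2m_5=r(p-a_1)$. With this, both sides of the equations for $m_4$, $m_5$ and $m_6$ equal, respectively,
\[
-r(2\tau n-a_1^2+pa_1+p-1),\qquad rp(p-a_1-1),\qquad
r^2\left(\tau n+p-\tfrac12\right)-\tfrac12r^2(p-a_1)^2-\tfrac12\sigma^2n.
\]
So \eqref{eq:m} holds. Its solution is unique because the right-hand sides are locally Lipschitz on their domain $\{\zeta^{-1}-\alpha m_3\ne0\}$. \qed

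\end{appendices}

\end{document}
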